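# Random Linear RNNs Are Provably Close to Exact Realizations of Linear Dynamic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance from a randomly initialized linear recurrent neural network of width $m$ to the nearest network that computes a given linear dynamic system exactly, on all inputs of all lengths. The answer depends on where the poles of the target lie relative to the initialization radius $\rho$. In spectral norm, the distance is $m^{-1/2}$ up to a logarithm if the poles lie in $|z|\le\rho$ and those on the boundary are simple. If the highest order of a boundary pole is $q\ge2$, the distance has order $m^{-3/(4q+2)}$. If some pole lies outside the disk, the distance converges to an explicit positive constant. In Frobenius norm, the distance tends to zero if and only if no pole lies outside the disk. Thus a vanishing change of weights can remove all the random modes of a wide RNN from its output.

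## I. Introduction

Much of the theory of wide neural networks rests on finding a good network close to the random initialization. For recurrent neural networks (RNNs), the simplest test of this idea is system identification. Consider a linear system of order $n$,
$$p_t=Cp_{t-1}+Dx_t,\qquad \widetilde y_t=Gp_t, \tag{1}$$
and a student RNN of width $m$,
$$h_t=Wh_{t-1}+Ax_t,\qquad f_t=Bh_t, \tag{2}$$
both started from zero. The student is initialized with Gaussian matrices $W_0,A_0,B$, where $W_0$ has spectral radius close to $\rho$. The matrix $B$ stays fixed.

Wang et al. [1] give a learning guarantee for SGD in this model under the condition
$$\|C^kD\|\le c_\rho\,\rho^k\quad\text{for all }k. \tag{3}$$
Their central existence theorem provides a network within $\widetilde O(m^{-1/2})$ of the initialization that approximates (1). It fits the first $O(\log m)$ terms of the impulse response approximately and lets the others decay. This does not make (2) the same system as (1), which suggests two questions:

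- *How far is the initialization from the nearest RNN that computes the target exactly?*
- *Is (3) the right condition, and what happens when it fails?*

Linearization does not answer them. At initialization all $m$ modes of $W_0$ are excited by the input and seen by the output, and an exact realization must hide all but $n$ of its modes. This amounts to $\Theta(m)$ polynomial equations of degree up to $\Theta(m)$, whereas infinite-width approximations of linear recurrences already fail at lags of order $\sqrt m$ [2]. The obvious way to hide the modes is to delete the connections leaving the input directions, and this changes $W_0$ by a constant.

We answer both questions. **Under (3), an exact realization exists within spectral distance $\widetilde O(m^{-1/2})$ of the initialization. When (3) fails, the distance is at least of order $m^{-3/10}$, and we determine its order in every case.**

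## II. Problem Formulation

The target has real matrices $C\in\mathbb R^{n\times n}$, $D\in\mathbb R^{n\times d}$, $G\in\mathbb R^{d_y\times n}$, and is fixed as $m\to\infty$. Without loss of generality it is minimal, that is, controllable and observable. We call $(W,A)$ an *exact realization* if
$$BW^kA=GC^kD\quad\text{for all }k\ge0.$$
Equivalently, $B(z-W)^{-1}A$ equals the transfer function $H(z)=G(z-C)^{-1}D$. Define
$$\mathcal D_m=\inf\big\{\max(\|W-W_0\|,\|A-A_0\|):\ (W,A)\text{ is an exact realization}\big\},$$
where $\|\cdot\|$ is the spectral norm. Define $\mathcal D_m^F$ in the same way with the Frobenius norm.

Consider the population square loss on white-noise inputs of any length at least $m+n$. By the Cayley–Hamilton theorem, its zeros are the exact realizations. So $\mathcal D_m$ is the distance from the initialization to the set of global minima.

## III. Our Result

Let $r(C)$ be the spectral radius of $C$. Let $q$ be the largest size of a Jordan block of $C$ whose eigenvalue has modulus $\rho$, with $q=0$ if there is none.

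**Theorem 1 (Informal).** *As $m\to\infty$, the distances behave as follows.*

| Target | $\mathcal D_m$ | $\mathcal D_m^F$ |
|---|---|---|
| $r(C)\le\rho,\ q\le1$ | $m^{-1/2}$, up to a logarithm | tends to $0$ |
| $r(C)=\rho,\ q\ge2$ | of order $m^{-3/(4q+2)}$ | tends to $0$ |
| $r(C)>\rho$ | tends to an explicit positive constant | stays away from $0$ |

**Remark III.1.** These are statements about where the global minima are. The lower bounds apply to every training algorithm that converges to one. We do not claim that SGD finds the nearest one.

### A. Role of $\rho$ and the Comparison with Previous Results

The existence theorem of [1] leaves an output error $\widetilde O(m^{-1/2})$ and assumes (3). We obtain error zero, cover every target, and prove lower bounds. The radius in [1] is measured in Frobenius norm. For exact realizations we obtain that radius in spectral norm, and $o(1)$ in Frobenius norm.

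The threshold $r(C)=\rho$ has appeared before for the linearized model. Bordelon et al. [3] compute the infinite-width tangent kernel of a continuous-time linear RNN. They find that an exponential or damped sinusoidal filter belongs to its Hilbert space precisely when its poles lie inside the initial spectrum. Our theorems concern the nonlinear parameterization and all lags at once. They show that targets with poles on the boundary, of any order, are still at vanishing distance, and they give the distance beyond the threshold.

### B. Our Techniques

We first make the network output zero. We grow Krylov spaces from the input and the output in alternation, keeping the two orthogonal until the space is exhausted. The connections from the first space to the second then form a block bidiagonal Gaussian matrix, which is cheap to delete.

Before doing this, we set aside $O(\log m)$ slow modes of the random network and wire them into a copy of the target. A two-mode feedback loop moves a pole by $\delta$ at cost $\delta^{3/2}$. Driving a pole of order $q$ on the time scale $1/\delta$ costs $\delta^{1-q}m^{-1/2}$. Balancing these costs gives the exponent $3/(4q+2)$, and a resolvent bound shows that it is optimal.

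For the Frobenius norm, we spread each deleted entry over many entries, using volume-preserving maps of the space of matrices.

**Notation.** We write $X_m=O_P(a_m)$ if $X_m/a_m$ is bounded in probability, $X_m=\Omega_P(a_m)$ if $a_m/X_m$ is, and $\Theta_P$ if both hold. "With high probability" means with probability tending to one. Constants may depend on the target and on $\rho$. The projection onto a subspace $\mathcal U$ is $P_{\mathcal U}$, and $X^+$ is the pseudoinverse. A *frame* is a matrix with orthonormal columns. Empty matrices are allowed.

## IV. Related Works

**Learning Linear Systems.** Hardt, Ma and Recht [4] analyze gradient descent for a class of linear systems, and [1] treats wide Gaussian students. Emami et al. [5] show that the tangent kernel of a linear RNN favors short memory. Cohen-Karlik et al. [6] study extrapolation to all lengths for students with symmetric transition matrices.

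**Perturbed Random Networks.** Schuessler et al. [7] compute the size of a rank-one perturbation, correlated with a random matrix, that creates prescribed outlier eigenvalues. The modes of the random bulk are not hidden by this operation. To our knowledge, the distance to an exact realization has not been studied.

**Random Matrices.** Haagerup, Kemp and Speicher [8] compute the resolvent norm of the circular operator, including its blow-up exponent $3/2$. Our limiting constant is their function. Algorithm 1 below is a variant of the Hessenberg reduction of a Gaussian matrix (see [9]), and we analyze it by the Gaussian conditioning technique used in [10]. Hiding modes by invariant subspaces is Kalman's decomposition [11].

## V. Problem Setup and Main Results

Fix $\rho>0$. Let $W_0=\rho\Gamma$, which is the normalization used in the analysis of [1]. The entries of $\Gamma\in\mathbb R^{m\times m}$ and $A_0\in\mathbb R^{m\times d}$ are $N(0,1/m)$, those of $B\in\mathbb R^{d_y\times m}$ are $N(0,1/d_y)$, and all are independent. For $r\ge1$ put
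$$\gamma(r)=\left(\frac{8r^4+20r^2-1-(8r^2+1)^{3/2}}{8r^2}\right)^{1/2}.$$
With $a=\sqrt{1+8r^2}$ we have $\gamma^2=(a-3)^3/(8(a-1))$. Hence $\gamma$ is increasing and $\gamma(1)=0$.

**Theorem 2.** *For every fixed minimal target the following hold.*

1. *If $r(C)\le\rho$ and $q\le1$, then $\mathcal D_m=\Omega_P(m^{-1/2})$ and $\mathcal D_m=O_P\big(m^{-1/2}(\log m)^{(q+1)/2}\big)$.*
2. *If $r(C)=\rho$ and $q\ge2$, then $\mathcal D_m=\Theta_P(m^{-3/(4q+2)})$.*
3. *If $r(C)>\rho$, then $\mathcal D_m\to\rho\,\gamma(r(C)/\rho)$ in probability.*

**Theorem 3.** *$\mathcal D_m^F\to0$ in probability if and only if $r(C)\le\rho$.*

By controllability, (3) holds for some $c_\rho$ exactly when the powers of $C/\rho$ are bounded. This is case 1, so we have:

**Corollary 4.** *If (3) holds for some $c_\rho$, then $\mathcal D_m=O_P(m^{-1/2}\log m)$. Otherwise $\mathcal D_m=\Omega_P(m^{-3/10})$.*

**Remark V.1.** In case 3 the limit depends on the target only through $r(C)$. The number of poles outside the disk, their multiplicities and their residues do not affect it.

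## VI. Preliminary Properties

Dividing $W$, $W_0$ and $C$ by $\rho$, we assume from now on that $\rho=1$. This accounts for the factor $\rho$ in case 3, because there the lower bound concerns $W$ alone and the construction moves $A$ by $o_P(1)$. Lemmas 6–11 are proved in the Appendix.

### A. Properties of Random Matrices

We call a matrix *Gaussian* if its entries are i.i.d. $N(0,1/m)$. We use two standard facts [12].

- If $a\ge b$, the singular values of an $a\times b$ Gaussian matrix are within $(\sqrt b+t)/\sqrt m$ of $\sqrt{a/m}$, except with probability $2e^{-t^2/2}$.
- A $1$-Lipschitz function of independent $N(0,1/m)$ variables is sub-Gaussian about its mean, with variance proxy $1/m$.

The next lemma collects known results. Let $\mathsf c$ be a standard circular operator with trace $\tau$.

**Lemma 5** ([13]; [8, Proposition 2.7]). *For each fixed noncommutative polynomial $\Pi$, the normalized trace and the norm of $\Pi(\Gamma,\Gamma^\top)$ converge in probability to those of $\Pi(\mathsf c,\mathsf c^*)$. For $|\lambda|>1$, the spectral distribution of $|\mathsf c-\lambda|^2$ depends only on $|\lambda|$, and the minimum of its support is $\gamma(|\lambda|)^2$. In particular, $s_{\min}(\Gamma-\lambda)\to\gamma(|\lambda|)$ in probability.*

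We also need to approach the unit circle as $m$ grows. Estimates of this kind are available from local laws [14]; we give a short direct proof for real Gaussian matrices.

**Lemma 6.** *Let $\delta=m^{-a}$ with $0<a\le1/5$ fixed. Let $|z|=1+\delta$ and $R=(z-\Gamma)^{-1}$. Then $\|R\|=O_P(\delta^{-3/2})$, and $\|Rv\|=O_P(\delta^{-1/2})$ for each deterministic real unit vector $v$.*

**Definition 1.** A *Gaussian triple* $(\Gamma,U,V)$ consists of a Gaussian matrix $\Gamma$ on a Euclidean space of dimension $m-O(\sqrt m)$ and a deterministic frame $[U,V]$ with $p=O(\log m)$ columns. A subspace $\mathcal I$ is *separating* if it contains the columns of $U$ and is orthogonal to those of $V$. Its *cut* is $P_{\mathcal I^\perp}\Gamma P_{\mathcal I}$.

Subtracting the cut from $\Gamma$ makes $\mathcal I$ invariant, so the system with input matrix $U$ and output matrix $V^\top$ then has zero output.

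> **Algorithm 1: Interlaced Arnoldi process**
>
> Set $U_0=U$ and $V_0=V$. For $j=0,1,2,\dots$:
>
> 1. Reveal $\Gamma U_j$ and project it orthogonally to all frames found so far. Let $U_{j+1}$ be a frame for the range of the result.
> 2. Reveal $\Gamma^\top V_j$ and project it orthogonally to all frames found so far, including $U_{j+1}$. Let $V_{j+1}$ be a frame for the range of the result.
>
> When a projection has full column rank, use its polar factor as the frame.

Put $E_{2j}=V_j^\top\Gamma U_j$ and $E_{2j+1}=V_j^\top\Gamma U_{j+1}$. After $L$ rounds, let $\mathcal U$ be the span of $U_0,\dots,U_{L-1}$, let $\mathcal V$ be the span of $V_0,\dots,V_{L-1}$, and let $\mathcal H'=(\mathcal U\oplus\mathcal V)^\perp$. Write $\Gamma'$ for the compression of $\Gamma$ to $\mathcal H'$. The frames $U_L,V_L$ lie in $\mathcal H'$.

**Lemma 7.** *Algorithm 1 has the following properties.*

1. *$V_i^\top\Gamma U_j=0$ unless $j\in\{i,i+1\}$. Also $U_i^\top\Gamma U_j=0$ and $V_i^\top\Gamma^\top V_j=0$ for $i>j+1$.*
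2. *Given the past, the blocks $E_{2j}$ and $U_i^\top\Gamma U_j$ $(i\le j)$ and the projection in step 1 are independent Gaussian matrices. The same holds in step 2 for $E_{2j+1}$, $V_i^\top\Gamma^\top V_j$ $(i\le j)$ and the projection.*
3. *Given the first $L$ rounds, the block of $\Gamma$ from $\mathcal U^\perp$ to $\mathcal V^\perp$ is Gaussian.*

**Lemma 8.** *A Gaussian triple has a separating subspace whose cut has norm $O_P(\sqrt{\log m/m})$.*

### B. Properties of Linear RNNs

**Definition 2.** The triple $(\Gamma,U,V)$ *carries* a system $(M,\alpha,\beta)$ of order $k$, with perturbation $\Delta$ and condition $\kappa$, if the following holds. The matrix $W=\Gamma+\Delta$ has an invariant subspace $\mathcal I$ containing the columns of $U$, and there is a surjection $\pi:\mathcal I\to\mathbb R^k$ with $\|\pi\|,\|\pi^+\|\le\kappa$ such that
$$\pi U=\alpha,\qquad \pi W=M\pi\ \text{ on }\mathcal I,\qquad V^\top=\beta\pi\ \text{ on }\mathcal I.$$

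We extend $\pi$ by zero on $\mathcal I^\perp$. A carried system can be rewired at proportional cost.

**Lemma 9.** *In this situation let $(\hat M,\hat\alpha,\hat\beta)$ be any system of the same dimensions. Put*
$$\hat W=W+\pi^+(\hat M-M)\pi,\quad \hat U=U+\pi^+(\hat\alpha-\alpha),\quad \hat V^\top=V^\top+(\hat\beta-\beta)\pi.$$
*Then $\hat V^\top\hat W^j\hat U=\hat\beta\hat M^j\hat\alpha$ for all $j\ge0$.*

Let $L=\lfloor m^{2/5}\rfloor$. A pair $(T,\alpha)$ of order $O(\log m)$ is *admissible* if $\|T\|\le1$, $\|T^L\|\le1/m$, and the Gramian $\sum_{j\ge0}T^j\alpha\alpha^\top(T^\top)^j$ has its eigenvalues in a fixed interval $[1/\kappa_0,\kappa_0]$.

The next lemma sets aside modes driven by the input and modes seen by the output, and leaves a fresh random network.

**Lemma 10.** *Let $(\Gamma,U,V)$ be a Gaussian triple with $p$ columns. Let $(T,\alpha)$ and $(T'^\top,\beta^\top)$ be admissible, of orders $k$ and $k'$, where $\alpha$ has as many columns as $U$ and $\beta^\top$ as many as $V$. With high probability, revealing part of $\Gamma$ produces:*

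- *a conditionally Gaussian triple $(\Gamma',U',V')$ on a subspace, where $U'$ has $k'$ more columns than $U$ and $V'$ has $k$ more than $V$;*
- *a $k'\times k'$ matrix $\Sigma$ with $\|\Sigma\|,\|\Sigma^{-1}\|\le2\sqrt{\kappa_0}$;*
- *a matrix $\Delta_0$ of rank at most $2pL$ and norm $O_P\big(\sqrt{p(k+k'+1)\log m/m}\big)$.*

*They have the following property. Suppose $(\Gamma',U',V')$ carries $(M',[0,\alpha'],0)$ with perturbation $\Delta'$ and condition $\kappa'$, where $\alpha'$ occupies the last $k'$ columns. Then $(\Gamma,U,V)$ carries*
$$\left(\begin{bmatrix}T&0&0\\0&M'&\alpha'\Sigma\\0&0&T'\end{bmatrix},\ \begin{bmatrix}\alpha\\0\\0\end{bmatrix},\ \begin{bmatrix}0&0&\beta\end{bmatrix}\right)$$
*with perturbation $\Delta_0+\Delta'$ and condition $\max(\kappa',2\sqrt{\kappa_0})$.*

Poles outside the disk come from the following lemma.

**Lemma 11.** *Fix $\theta>0$ and a real matrix $C_+$ whose eigenvalues all have modulus greater than $1$. There is a fixed real matrix $C_\theta$ similar to $C_+$ such that, with high probability, a Gaussian triple carries $(C_\theta,0,0)$ with condition $2$ and $\|\Delta\|\le\gamma(r(C_+))+3\theta$.*

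## VII. Proof of Theorem 2

Theorem 2 is the combination of Theorems 12 and 13.

**Theorem 12.** *The lower bounds in Theorem 2 hold.*

**Proof.** An exact realization satisfies $BA=GD$, so
$$\|A-A_0\|\ge\|BA_0-GD\|/\|B\|.$$
The matrix $BA_0$ converges in law to a nondegenerate Gaussian matrix, and $\|B\|=O_P(\sqrt m)$. Hence $\mathcal D_m=\Omega_P(m^{-1/2})$.

By minimality, each eigenvalue $\lambda$ of $C$ is a pole of $H$, of order equal to its largest Jordan block [11]. It is therefore an eigenvalue of $W$, and $\|W-\Gamma\|\ge s_{\min}(\Gamma-\lambda)$. Lemma 5 now gives case 3.

In case 2, take a pole $\lambda$ of order $q$ with $|\lambda|=1$. Put $\delta=m^{-1/(2q+1)}$, $z=(1+\delta)\lambda$ and $R=(z-\Gamma)^{-1}$. Then $\|H(z)\|\ge c\delta^{-q}$ for a constant $c>0$. Lemma 6, its transpose and independence give
$$\|RA_0\|=O_P(\delta^{-1/2}),\quad \|BRA_0\|=O_P(\delta^{-1/2}),\quad\|BR\|=O_P(\sqrt{m/\delta}).$$

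Let $(\Gamma+\Delta,A_0+\Delta_A)$ be an exact realization with $\|\Delta\|,\|\Delta_A\|\le\omega$. If $\omega\|R\|>1/2$, then $\omega\ge1/(2\|R\|)=\Omega_P(\delta^{3/2})$. Otherwise the resolvent identity gives
$$H(z)=BRA_0+BR(I-\Delta R)^{-1}(\Delta RA_0+\Delta_A).$$
Consequently
$$\omega\ge\frac{\|H(z)\|-\|BRA_0\|}{2\|BR\|(\|RA_0\|+1)}=\Omega_P(\delta^{1-q}m^{-1/2}).$$
Both $\delta^{3/2}$ and $\delta^{1-q}m^{-1/2}$ equal $m^{-3/(4q+2)}$. ∎

**Theorem 13.** *The upper bounds in Theorem 2 hold.*

**Proof.** After a fixed real change of basis,
$$C=C_-\oplus Q(I+J)\oplus C_+.$$
Here $\|C_-\|<1$, $Q$ is orthogonal of size $n_\circ$, $J$ is a nilpotent Jordan part commuting with $Q$, and $C_+$ has its eigenvalues outside the closed unit disk. Absent blocks are omitted. If $C_+$ is present, fix $\theta>0$ and take it in the form given by Lemma 11.

*Step 1: Reduction to a Gaussian triple.* Let $b=\sqrt{d_y/m}\,B^\top$, and let $A'$ be $A_0$ projected orthogonally to the columns of $b$. Then $\|A'-A_0\|=O_P(m^{-1/2})$, and $A'^\top A'$ and $b^\top b$ tend to identity matrices in probability. Fix $c_0>0$ with $c_0\|D\|,c_0\|G\|\le1/2$, and put
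$$K_{\rm in}=\begin{bmatrix}c_0D\\(A'^\top A'-c_0^2D^\top D)^{1/2}\end{bmatrix},\qquad K_{\rm out}=\begin{bmatrix}c_0G^\top\\(b^\top b-c_0^2GG^\top)^{1/2}\\0_{n_\circ\times d_y}\end{bmatrix}.$$
These have the same Gram matrices as $A'$ and $b$. So there is a frame $[U,V]$, depending only on $(A_0,B)$, with $UK_{\rm in}=A'$ and $VK_{\rm out}=b$. We condition on it.

Write $u=(u_-,u_\circ,u_+)$ for the first $n$ inputs of the triple, split the first $n$ outputs in the same way, and call the last $n_\circ$ outputs *auxiliary*. Let $\epsilon=c_0^{-2}\sqrt{d_y/m}$. It suffices to find $(\hat W,\hat U,\hat V)$ near $(\Gamma,U,V)$ whose first $n$ outputs are $\epsilon(z-C)^{-1}u$ and whose next $d_y$ outputs vanish.

Indeed, $\hat A=\hat UK_{\rm in}$ and $\hat B=\sqrt{m/d_y}\,(\hat VK_{\rm out})^\top$ then satisfy $\hat B(z-\hat W)^{-1}\hat A=H(z)$. The matrix $S=I+B^+(\hat B-B)$ has $BS=\hat B$ and $\|S-I\|=O_P(\|\hat V-V\|)$. Hence
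$$(S\hat WS^{-1},\ S\hat A) \tag{4}$$
is an exact realization for the original $B$. Passing to (4) is a change of bounded rank and of norm $O_P(\|\hat V-V\|)$.

*Step 2: A carried system.* If $q\ge1$, let $\delta_s=100^{-s}$ for $0\le s\le\ell$, with $\ell\ge1$ chosen so that $\delta:=\delta_\ell=\Theta(m^{-1/(2q+1)})$. Put $Q_s=(1-\delta_s)Q$ and $R_s=(z-Q_s)^{-1}$. We claim that the triple carries the system with state equations
$$\begin{aligned}(z-C_-)x_-&=u_-,&(z-Q_s)x_s&=\sqrt{\delta_s}\,u_\circ,&(z-C_+)x_+&=0,\\ (z-Q_s)y_s&=0,&(z-Q_\ell)v&=0,&(z-Q_\ell)w&=\sqrt\delta\,v,\end{aligned} \tag{5}$$
where $0\le s\le\ell$. Its output in channel $\circ$ is $\sum_s\sqrt{\delta_s}\,y_s$, its auxiliary output is $\sqrt\delta\,v$, and its other outputs vanish.

Apply Lemma 10 with $(T,\alpha)$ describing the states $(x_-,x_0,\dots,x_\ell)$ and $(T',\beta)$ describing $(y_0,\dots,y_\ell,v)$. The Gramians of the $x_s$ and of the $y_s$ both have blocks
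$$\frac{\sqrt{\delta_s\delta_t}}{1-(1-\delta_s)(1-\delta_t)}\,I.$$
The coefficient is in $[1/2,1]$ for $s=t$ and is at most $10^{-|s-t|}$ otherwise. By diagonal dominance the eigenvalues lie in $[1/4,2]$. The states $x_-$ and $v$ have their own channels and contribute well-conditioned diagonal blocks. Also $L\delta=\Omega(m^{1/15})$. So both pairs are admissible, with $\kappa_0$ independent of $\ell$.

Apply Lemma 10 again, to the resulting triple, with no output modes and with the input pair
$$\big(Q_\ell,\ [0,\sqrt\delta\,\Pi_v\Sigma^{-1}]\big).$$
Here $\Pi_v$ selects the coordinates $v$. This pair is admissible because $\Sigma$ is well conditioned.

The triple that remains carries $(C_+,0,0)$ by Lemma 11. If $C_+$ is absent, it carries the empty system by Lemma 8. Substituting back gives (5), with condition $O(1)$.

The two applications of Lemma 10 cost $O_P(\sqrt{\log m/m})$ if $q=0$. If $q\ge1$ they cost $O_P(\log m/\sqrt m)$, since the first has $p=O(1)$ and $k+k'=O(\log m)$, and the second has $p=O(\log m)$ and $k=O(1)$.

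*Step 3: Rewiring.* To *feed* a signal into a state is to add it to the right side of that state's equation in (5).

Add $\epsilon x_-$ to output $-$. Feed $\sqrt\epsilon\,u_+$ into $x_+$ and add $\sqrt\epsilon\,x_+$ to output $+$. These two channels are now correct.

For channel $\circ$, add $\epsilon x_0=\epsilon R_0u_\circ$ to the output, and feed $\frac{99}{10}\epsilon Qx_{s-1}$ into $y_s$ for $1\le s\le\ell$. The contribution of $y_s$ to the output is
$$\epsilon(\delta_{s-1}-\delta_s)R_sQR_{s-1}u_\circ=\epsilon(R_s-R_{s-1})u_\circ.$$
The sum telescopes to $\epsilon R_\ell u_\circ$. It remains to replace $Q_\ell$ by $Q(I+J)$ in this expression.

Scaling the Jordan chains gives a matrix $\Lambda$ commuting with $Q$ such that
$$\Lambda^{-1}J\Lambda=\delta J,\qquad\|\Lambda\|\le1,\qquad\|\Lambda^{-1}\|\le\delta^{1-q}.$$
Put $\zeta=(zQ^{-1}-I)/\delta$, which commutes with $Q,J,\Lambda$. Then
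$$z-Q_\ell=\delta Q(\zeta+1),\quad z-Q_{\ell-1}=\delta Q(\zeta+100),\quad z-Q(I+J)=\delta Q\Lambda(\zeta-J)\Lambda^{-1}.$$
With $\bar u=\epsilon\delta^{-1/2}\Lambda^{-1}u_\circ$, the missing output is
$$\epsilon\big[(z-Q(I+J))^{-1}-R_\ell\big]u_\circ=\sqrt\delta\,R_\ell\, g,\qquad g=\Lambda(1+J)(\zeta-J)^{-1}\bar u.$$
So we must feed $g$ into $y_\ell$. Define four linear functions of the state:
$$\begin{aligned}a_1&=\epsilon\Lambda^{-1}Qx_\ell=(\zeta+1)^{-1}\bar u,& a_2&=\tfrac1{10}\epsilon\Lambda^{-1}Qx_{\ell-1}=(\zeta+100)^{-1}\bar u,\\ \phi&=(a_1-a_2)/99=(\zeta+1)^{-1}a_2,&\psi&=\delta^{3/2}Q^2w.\end{aligned}$$
Feed $(1+J)^2\psi+a_2+(1+J)\phi$ into $v$. The equations for $v$ and $w$ become
$$(\zeta+1)^2\psi=(1+J)^2\psi+(\zeta+2+J)\phi.$$
Since $(\zeta+1)^2-(1+J)^2=(\zeta+2+J)(\zeta-J)$, we get $\psi=(\zeta-J)^{-1}\phi$ as rational functions. Substitution now shows that
$$g=\Lambda(1+J)\big[a_1+(1+J)\phi+(1+J)(100+J)\psi\big]. \tag{6}$$
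This is a linear function of the state. Feeding it into $y_\ell$ makes channel $\circ$ exact.

*Step 4: Cost.* The telescoping connections join distinct pairs of states and have total norm $O(\epsilon)$. The last two feeds have norm
$$O(\epsilon\delta^{1-q}+\delta^{3/2})=O(m^{-3/(4q+2)}),$$
which is $O(m^{-1/2})$ when $q=1$. The input and output matrices change by $O(\epsilon)$, or by $O(\sqrt\epsilon)$ if $C_+$ is present. Lemma 9, Step 2 and (4) give cases 1 and 2.

In case 3, every change is $o_P(1)$ except the one from Lemma 11. Thus $\mathcal D_m\le\gamma(r(C))+3\theta+o_P(1)$ for every $\theta>0$. ∎

## VIII. Proof of Theorem 3

The cut constructed for Lemma 8 has $\Theta(m)$ entries of size $m^{-1/2}$ when $p$ is fixed, so its Frobenius norm does not vanish. We need the following improvement.

**Theorem 14.** *A Gaussian triple with a fixed number of columns has a separating subspace whose cut has Frobenius norm $o_P(1)$.*

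The proof uses a family of shears. Let $K_j=[U,\Gamma U,\dots,\Gamma^jU]$, and let $\widetilde U_j$ be the last block column of $K_j(K_j^\top K_j)^{-1}$. Define $K_i'$ and $\widetilde V_i$ in the same way from $(\Gamma^\top,V)$. Where $K_j$ and $K'_i$ have full column rank, put
$$\Psi_{ij}^Z(\Gamma)=\Gamma+\widetilde V_iZ\widetilde U_j^\top,\qquad h_k(\Gamma)=V^\top\Gamma^{k+1}U.$$

**Lemma 15.** *The map $\Psi_{ij}^Z$ adds $Z$ to $h_{i+j}$. If $i+j=i'+j'=k$ and $a\in\mathbb R$, the map*
$$\Gamma\mapsto\Psi_{ij}^{Z}\big(\Psi_{i'j'}^{-Z}(\Gamma)\big),\qquad Z=a\,h_k(\Gamma), \tag{7}$$
*is injective and has Jacobian determinant $1$ wherever it is defined.*

This lemma is proved in the Appendix.

**Proof of Theorem 14.** Enlarging the frames, assume that $U$ and $V$ have $p$ columns each. Rescale so that $\Gamma$ is $N\times N$ with entries of variance $1/N$. Let $f(\Gamma)$ be the least Frobenius norm of a cut, and put
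$$t=\frac1{2p},\qquad \mathcal Z_N=\mathbb E\,e^{-tNf(\Gamma)^2}.$$
The cut in the proof of Lemma 8 has at most $2pN$ Gaussian entries. Thus $\mathbb Ef^2\le2p$, and Jensen's inequality gives $\mathcal Z_N\ge e^{-N}$. We will show that $\mathcal Z_N=e^{-o(N)}$.

*A good event.* Fix an integer $\ell$ and run $\ell$ rounds of Algorithm 1, obtaining $\mathcal U,\mathcal V,\mathcal H',\Gamma'$. Put $\mu=\log N/\sqrt N$ and $N'=N-2\ell p$. Constants may now depend on $\ell$ and $p$.

Write $\Gamma'$ in an orthonormal basis beginning with $U_\ell,V_\ell$, and let $f(\Gamma')$ refer to these two frames. This matrix is independent of the revealed data and of the other blocks, and $\mathbb Ee^{-tNf(\Gamma')^2}=\mathcal Z_{N'}$. Restricting this expectation to
$$\Omega_1=\{\|\Gamma'\|\le4,\ f(\Gamma')^2\le4p\}$$
loses $O(e^{-2N'})=o(\mathcal Z_{N'})$.

Let $\Omega_2$ be the event that $\|\Gamma\|\le10$, that $\|E_k\|\le\mu$ for $k<2\ell$, and that
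$$\Gamma^jU=U_j+O(\mu)\quad(j\le\ell),\qquad P_{\mathcal U}\Gamma^jU=O(\mu)\quad(\ell\le j\le2\ell), \tag{8}$$
together with the same estimates for $(\Gamma^\top,V,\mathcal V)$. Given $\Gamma'$, it has probability $1-o(1)$, uniformly on $\Omega_1$.

Indeed, the bounds on $\Gamma$ and $E_k$ and the first part of (8) follow from Lemma 7. For the second part, let $\bar\Gamma$ be the compression of $\Gamma$ to $\mathcal U^\perp$. The block $P_{\mathcal U}\Gamma P_{\mathcal U^\perp}$ is conditionally Gaussian and independent of $\bar\Gamma$. So it maps each $\bar\Gamma^sU_\ell$, $s\le\ell$, to $O(\mu)$ with high probability. By induction $\Gamma^{\ell+s}U=\bar\Gamma^sU_\ell+O(\mu)$. The argument for $V$ is the same, since $E_{2\ell-1}=O(\mu)$.

*Spreading the cut.* For $0\le k\le2\ell-2$ let
$$I_k=\{(i,j):i+j=k,\ 0\le i,j<\ell\},\qquad n_k=|I_k|,$$
and put $n_{2\ell-1}=1$. The block $E_k$ sits at position $(i',j')=(\lfloor k/2\rfloor,\lceil k/2\rceil)\in I_k$. For every such $k$ and every other $(i,j)\in I_k$, apply (7) with $a=1/n_k$. Let $\Phi$ be the composition, in any fixed order.

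Let $\Gamma^\circ=\Gamma-P_{\mathcal V}\Gamma P_{\mathcal U}$. By Lemma 7, $(\Gamma^\circ)^jU$ lies in the span of $U_0,\dots,U_j$ for $j\le\ell$, and $(\Gamma^{\circ\top})^iV$ lies in the span of $V_0,\dots,V_i$ for $i<\ell$. Hence $h_k(\Gamma^\circ)=0$ for $k\le2\ell-2$.

We claim that on $\Omega_2$, with the frames of the original $\Gamma$, each intermediate matrix has the form
$$\Gamma_*=\Gamma^\circ+\sum_{i,j<\ell}V_iD_{ij}U_j^\top+\mathrm{Err}, \tag{9}$$
where
$$D_{ij}=O(\mu),\qquad\|\mathrm{Err}\|_F=O(\mu^2),\qquad\|P_{\mathcal H'}\mathrm{Err}\,P_{\mathcal H'}\|_F=O(\mu^3).$$
This is true initially. Given (9), expansion around $\Gamma^\circ$ and (8) yield, for $k\le 2\ell-2$ and $i,j<\ell$,
$$h_k(\Gamma_*)=\sum_{I_k}D_{ij}+O(\mu^2),\qquad \widetilde U_j=U_j+O(\mu),\qquad\widetilde V_i=V_i+O(\mu).$$
So the next shear is defined and has $Z=O(\mu)$. It adds $Z$ to $D_{ij}$ and creates a bounded-rank error of size $O(\mu^2)$. The compression of this error to $\mathcal H'$ is $O(\mu^3)$, because $U_j,V_i\perp\mathcal H'$. This proves the claim.

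Each map (7) preserves the sums $\sum_{I_k}D_{ij}=E_k$. At the end, therefore, $D_{ij}=E_k/n_k+O(\mu^2)$ for all $(i,j)\in I_k$.

Let $\mathcal I'$ be an optimal separating subspace for $(\Gamma',U_\ell,V_\ell)$, and cut $\Phi(\Gamma)$ along $\mathcal U\oplus\mathcal I'$. Apart from Err, this cut consists of three orthogonal parts: the blocks $D_{ij}$, the block $E_{2\ell-1}$, and the cut of $\Gamma'$. On $\Omega_1\cap\Omega_2$ we obtain
$$f(\Phi(\Gamma))^2\le f(\Gamma')^2+\sum_{k<2\ell}\frac{\|E_k\|_F^2}{n_k}+O(\mu^3). \tag{10}$$

*The Gaussian density is almost preserved.* At an intermediate matrix, $K_j^\top K_j=I+O(\mu)$ and $K_i'^\top K_i'=I+O(\mu)$. The blocks of $K_i'^\top\Gamma_*K_j$ are the matrices $h_l(\Gamma_*)=O(\mu)$. Thus $\widetilde V_i^\top\Gamma_*\widetilde U_j=h_{i+j}(\Gamma_*)+O(\mu^2)$, and
$$\|\Psi^Z_{ij}(\Gamma_*)\|_F^2-\|\Gamma_*\|_F^2=\|h_{i+j}(\Gamma_*)+Z\|_F^2-\|h_{i+j}(\Gamma_*)\|_F^2+O(\mu^3).$$
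The two shears in (7) return $h_k$ to its starting value, so their main terms cancel. Hence $\|\Phi(\Gamma)\|_F^2=\|\Gamma\|_F^2+O(\mu^3)$. Since $N\mu^3\to0$, the density $e^{-N\|\Gamma\|_F^2/2}$ changes by a factor $1+o(1)$.

*Conclusion.* By Lemma 15 we may change variables. Using (10), independence and Jensen's inequality,
$$\mathcal Z_N\ge(1-o(1))\,\mathbb E\big[1_{\Omega_1\cap\Omega_2}e^{-tNf(\Phi(\Gamma))^2}\big]\ge(1-o(1))\,e^{-tp^2\sum_k1/n_k}\,\mathcal Z_{N-2\ell p}.$$
Since $\sum_k1/n_k\le2\log\ell+3$, iteration gives
$$\limsup_{N\to\infty}\frac{-\log\mathcal Z_N}{N}\le\frac{2\log\ell+3}{4\ell}.$$
As $\ell$ is arbitrary, $\mathcal Z_N=e^{-o(N)}$. So for each $\theta>0$,
$$\mathbb P(f\le\theta)\ge\mathcal Z_N-e^{-tN\theta^2}=e^{-o(N)}.$$
The function $f$ is $1$-Lipschitz in Frobenius norm, so $\mathbb P(f\le\mathbb Ef-\theta)\le e^{-N\theta^2/2}$. These two bounds force $\mathbb Ef\le2\theta$ for large $N$. ∎

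**Proof of Theorem 3.** If $r(C)>1$, use $\mathcal D_m^F\ge\mathcal D_m$ and Theorem 2.

If $r(C)\le1$, repeat the proof of Theorem 13 with a fixed number of scales, so that $\delta$ is a small constant. All frames now have a bounded number of columns, and Theorem 14 can replace Lemma 8. Each $\Delta_0$ from Lemma 10 has Frobenius norm $O_P(\sqrt{L\log m/m})=o_P(1)$.

In Step 3, all coefficients tend to zero with $m$ except those multiplying $\psi$. These contribute Frobenius norm $O(\delta^{3/2})$. The implied constant and the condition of the carried system do not depend on $\delta$. The changes in Step 1 have bounded rank and vanishing norm. Hence $\mathcal D_m^F\le O(\delta^{3/2})+o_P(1)$, and $\delta$ can be taken arbitrarily small. ∎

## IX. Conclusion

We determined how far a wide Gaussian linear RNN is from an exact realization of a fixed linear system. Condition (3) characterizes the targets at spectral distance $\widetilde O(m^{-1/2})$. Repeated poles on the initialization circle give the exponents $3/(4q+2)$, and poles outside it give an explicit constant. The logarithmic gap for $q\le1$ and the rate in Frobenius norm remain open, as does the question of whether gradient methods reach these nearby global minima.

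## Appendix

### Proof of Lemma 6

*Real arguments.* Put $r=1+\delta$. We use Gordon's min-max inequality in the following form [15]. If $g,h\sim N(0,I/m)$ are independent, $\varphi$ is continuous, and $x,y$ range over the unit sphere, then
$$\mathbb P\Big(\min_x\max_y\,[\varphi(x,y)-y^\top\Gamma x]<t\Big)\le2\,\mathbb P\Big(\min_x\max_y\,[\varphi(x,y)+g^\top y+h^\top x]\le t\Big).$$
For $\varphi=r\,y^\top x$, the two min-max values are $s_{\min}(r-\Gamma)$ and $\min_x(\|rx+g\|+h^\top x)$.

Suppose first that $g,h$ are orthonormal. Write $g^\top x=-\cos\vartheta$, $\sigma=|\sin\vartheta|$ and $b=\delta+\sigma^2/2$. Then $r-\cos\vartheta\ge b$ and $b^2\ge\delta^{3/2}\sigma/\sqrt2$. Hence
$$\|rx+g\|+h^\top x\ge\sqrt{b^2+\sigma^2}-\sigma\ge\frac{b^2}{b+2\sigma}\ge\min\Big(\frac b3,\frac{b^2}{3\sigma}\Big)\ge\frac{\delta^{3/2}}5.$$
Except with probability $O(e^{-cm\delta^3})$, the vectors $g,h$ are each within $\delta^{3/2}/40$ of an orthonormal pair. Therefore
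$$\mathbb P\big(s_{\min}(r-\Gamma)<\delta^{3/2}/10\big)=O(e^{-cm^{2/5}}). \tag{11}$$

*Powers.* Let $K=\lceil\delta^{-1}\log^2m\rceil$. Run Algorithm 1 with $U=v$ and $V$ empty. In the resulting orthonormal basis, $\Gamma^kv=\mathsf H^ke_0$ for $k\le K$, where $\mathsf H$ is a Hessenberg matrix of size $K+1$. By Lemma 7, its upper triangle is Gaussian and its subdiagonal entries are norms of independent Gaussian vectors of dimension $m-O(K)$.

Let $\mathsf S$ be the shift, and put $\chi=\|\mathsf H-\mathsf S\|$. Then $\mathbb E\chi=O(\sqrt{K/m})$, and $\chi$ is $1$-Lipschitz in these Gaussian variables. Since $\|\Gamma^kv\|\le e^{K\chi}$, for $s=O(\log m)$ we get
$$\mathbb E\|\Gamma^kv\|^s\le\exp\big(sK\,\mathbb E\chi+s^2K^2/(2m)\big)=O(1).$$
Summing over a basis shows that $\|\Gamma^k\|$ is $O(\sqrt m)$ in $L^s$, for all $k\le K$. In particular $r^{-K}\|\Gamma^K\|\to0$ in $L^s$.

*Complex arguments.* Put $R_K(z)=\sum_{k<K}z^{-k-1}\Gamma^k$, so that
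$$(z-\Gamma)R_K(z)=I-(\Gamma/z)^K. \tag{12}$$
Take $s=2\lceil\log m\rceil$. Use (12) outside the event in (11), and the power bounds with Cauchy–Schwarz on that event. This shows that $\|R_K(r)\|$ is $O(\delta^{-3/2})$ in $L^s$.

By Wick's formula, every word in $\Gamma,\Gamma^\top$ has nonnegative expected trace. Expanding in words gives
$$\mathbb E\|R_K(z)\|^s\le\mathbb E\operatorname{Tr}\big(R_K(z)^*R_K(z)\big)^{s/2}\le\mathbb E\operatorname{Tr}\big(R_K(r)^\top R_K(r)\big)^{s/2}\le m\,\mathbb E\|R_K(r)\|^s.$$
Since $m^{1/s}=O(1)$, we have $\|R_K(z)\|=O_P(\delta^{-3/2})$. Comparing $\mathsf H^k$ with $\mathsf S^k$ also gives
$$\|R_K(z)v\|\le\delta^{-1/2}+K(e^{K\chi}-1)=\delta^{-1/2}+O_P(\log^5m).$$
By (12), both bounds transfer to $R$. ∎

### Proof of Lemmas 7 and 8

By construction, $\Gamma U_j$ lies in the span of $U_0,\dots,U_{j+1},V_0,\dots,V_j$. Likewise $\Gamma^\top V_i$ lies in the span of $V_0,\dots,V_{i+1},U_0,\dots,U_{i+1}$. This proves part 1 of Lemma 7.

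Suppose that $\Gamma P_{\mathcal R}$ and $P_{\mathcal L}\Gamma$ have been revealed, and that the block from $\mathcal R^\perp$ to $\mathcal L^\perp$ is conditionally Gaussian. Take a frame in $\mathcal R^\perp$ determined by the revealed data. By rotation invariance, its image under this block is conditionally Gaussian and independent of the rest of the block. The same holds for the transpose. Induction proves parts 2 and 3, since the blocks listed in part 2 are orthogonal components of one such image.

For Lemma 8, run Algorithm 1 until both frames are empty, which takes $O(m)$ rounds. The span of all the $U_j$ is separating. Its cut is
$$\sum_jV_jE_{2j}U_j^\top+\sum_jV_jE_{2j+1}U_{j+1}^\top.$$
Each sum is block diagonal, so the norm is at most $2\max_k\|E_k\|$. Each $E_k$ is conditionally Gaussian with at most $p$ rows and columns. A union bound gives $\max_k\|E_k\|\le(2\sqrt p+3\sqrt{\log m})/\sqrt m$ with high probability. ∎

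### Proof of Lemma 9

The range of $\pi^+$ lies in $\mathcal I$, and $\pi\pi^+=I$. So $\mathcal I$ is invariant under $\hat W$ and contains the columns of $\hat U$. On $\mathcal I$ we have $\pi\hat W=\hat M\pi$ and $\hat V^\top=\hat\beta\pi$. Also $\pi\hat U=\hat\alpha$. The claim follows. ∎

### Proof of Lemma 10

Run $L$ rounds of Algorithm 1. We modify $\Gamma$ in three stages, leaving $\Gamma'$ unchanged.

*1) Cleaning.* Delete $E_0,\dots,E_{2L-1}$. Replace the blocks $U_{j+1}^\top\Gamma U_j$ and $V_{j+1}^\top\Gamma^\top V_j$, $j<L$, by identities. These blocks are positive polar factors of Gaussian matrices with $m-O(\sqrt m)$ rows and at most $p$ columns. The change is a sum of four block diagonal matrices, so its norm is $O_P(\sqrt{\log m/m})$.

The block $\mathcal U\to\mathcal V$ is now zero, the block $\mathcal U\to\mathcal H'$ is $U_LU_{L-1}^\top$, and the block $\mathcal H'\to\mathcal V$ is $V_{L-1}V_L^\top$. The compression to $\mathcal U$ is $\mathsf S+\mathsf N$, where $\mathsf S$ is the block shift and $\mathsf N$ is block upper triangular with independent Gaussian blocks.

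*2) Extracting modes.* We construct $\Xi=[\xi_0,\dots,\xi_{L-1}]$ with $\Xi(\mathsf S+\mathsf N)$ close to $T\Xi$. The recursion steers the deviation from $T^j\alpha$ back to zero, as in a Brownian bridge. Set $d_0=0$, and for $0\le j<L$ set
$$\xi_j=T^j\alpha+d_j,\quad \nu_j=\sum_{i\le j}\xi_i\mathsf N_{ij},\quad e_j=\frac{Td_j-\nu_j}{L-j},\quad d_{j+1}=(L-j-1)e_j.$$
Block column $j$ of $\mathrm{Res}=\Xi(\mathsf S+\mathsf N)-T\Xi$ equals $-e_j$, with an additional term $-T^L\alpha$ when $j=L-1$. Moreover,
$$e_j=-\sum_{i\le j}\frac{T^{j-i}\nu_i}{L-i}.$$
The matrices $\xi_0,\dots,\xi_j$ depend only on the block columns of $\mathsf N$ before column $j$. So the $\nu_j$ are martingale differences, and $\mathbb E\|\nu_j\|_F^2\le\sigma^2:=(p/m)\,\mathbb E\|\Xi\|_F^2$. Since $\|T\|\le1$,
$$\mathbb E\|e_j\|_F^2\le\frac{2\sigma^2}{L-j},\qquad\sum_j\mathbb E\|d_j\|_F^2\le\sigma^2L^2.$$

Let $\Xi^0=[\alpha,T\alpha,\dots,T^{L-1}\alpha]$. By admissibility, $\|\Xi^0\|_F^2\le\kappa_0k$ and $\Xi^0\Xi^{0\top}$ is within $o(1)$ of the Gramian. Thus $\sigma^2\le(2p/m)(\kappa_0k+\sigma^2L^2)$. As $pL^2/m\to0$, this gives $\sigma^2=O(kp/m)$. Consequently
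$$\|\Xi-\Xi^0\|_F=o_P(1),\qquad\|\mathrm{Res}\|_F=O_P\big(\sqrt{kp\log m/m}\big).$$
With high probability $\Xi$ has full row rank and $\|\Xi\|,\|\Xi^+\|\le2\sqrt{\kappa_0}$.

Subtract $\Xi^+\mathrm{Res}$ from the compression to $\mathcal U$, and call the result $W_{\mathcal U}$. Regard $\Xi$ as a map $Y:\mathcal U\to\mathbb R^k$, extended by zero. Then
$$YW_{\mathcal U}=TY,\qquad YU=\alpha.$$
Apply the same construction to the transposed compression to $\mathcal V$ and the pair $(T'^\top,\beta^\top)$. It gives a block $W_{\mathcal V}$ and an injection $X:\mathbb R^{k'}\to\mathcal V$, with the corresponding bounds, such that
$$W_{\mathcal V}X=XT',\qquad V^\top X=\beta.$$

*3) Connections of the modes to the rest.* Write $X=X_0\Sigma$ with $X_0$ a frame and $\Sigma=(X^\top X)^{1/2}$. Let $Y_0$ be a frame for the range of $Y^\top$. By part 3 of Lemma 7, the four blocks
$$Y_0^\top\Gamma X_0,\qquad P_{\mathcal H'}\Gamma X_0,\qquad P_{\mathcal H'}\Gamma^\top Y_0,\qquad\Gamma'$$
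are conditionally independent and Gaussian. Delete the first. Project the second and third orthogonally to $U_L,V_L$, and replace them jointly by the polar factor $[F,F']$ of the result. This costs $O_P(\sqrt{(p+k+k')/m})$.

Let $\Delta_0$ be the sum of all changes. Its compression to $\mathcal H'$ vanishes, so its rank is at most $2pL$. Put $U'=[U_L,F]$ and $V'=[V_L,F']$. Then $(\Gamma',U',V')$ is conditionally a Gaussian triple.

*Verification.* Suppose this triple carries $(M',[0,\alpha'],0)$ through $\Delta',\mathcal I',\pi'$. Then $\mathcal I'$ contains $U_L,F$ and is orthogonal to $V_L,F'$. Also $\pi'U_L=0$ and $\pi'F=\alpha'$. Put $W=\Gamma+\Delta_0+\Delta'$ and
$$\mathcal I=\mathcal U\oplus\mathcal I'\oplus\operatorname{ran}X,\qquad\pi(u+w+Xy)=(Yu,\pi'w,y).$$
We check the three summands.

- For $u\in\mathcal U$, we have $Wu=W_{\mathcal U}u+U_LU_{L-1}^\top u\in\mathcal I$. Its image under $\pi$ is $(TYu,0,0)$.
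- For $w\in\mathcal I'$, the $\mathcal V$-component of $Ww$ vanishes because $w\perp V_L$. The map $Y$ kills its $\mathcal U$-component because $w\perp F'$. So $Ww\in\mathcal I$ and $\pi Ww=(0,M'\pi'w,0)$.
- The vector $WXy$ is $F\Sigma y+XT'y$ plus an element of $\mathcal U$ killed by $Y$. So $WXy\in\mathcal I$ and $\pi WXy=(0,\alpha'\Sigma y,T'y)$.

Finally, $\pi U=(\alpha,0,0)$ and $V^\top(u+w+Xy)=\beta y$. The map $\pi$ is an orthogonal direct sum of $Y$, $\pi'$ and $X^+$, which gives the stated condition. ∎

### Proof of Lemma 11

Scaling a real Jordan form, choose $C_\theta$ within $\theta$ of a real normal matrix $C_0$ with the same eigenvalues. Write $C_0=\sum_i\lambda_it_it_i^*$, with orthonormal eigenvectors that are real or come in conjugate pairs.

By Lemma 5 and polynomial approximation, there are real polynomials $g_i$, depending only on $|\lambda_i|$ and $\theta$, such that
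$$\tau\big(g_i(|\mathsf c-\lambda_i|^2)^2\big)=1,\qquad\tau\big(|\mathsf c-\lambda_i|^2g_i(|\mathsf c-\lambda_i|^2)^2\big)\le(\gamma(|\lambda_i|)+\theta)^2.$$
Let $\Gamma_0$ be the compression of $\Gamma$ to the orthogonal complement of $[U,V]$. Fix a frame $F$ in that complement with as many columns as $C_0$, and put
$$X=\sum_ig_i(|\Gamma_0-\lambda_i|^2)\,Ft_it_i^*.$$
The terms are real or come in conjugate pairs, so $X$ is real.

By rotation invariance we may regard $F$ as uniformly random and independent of $\Gamma_0$. Lemma 5 then gives $F^\top\Pi(\Gamma_0,\Gamma_0^\top)F\to\tau(\Pi(\mathsf c,\mathsf c^*))I$ in probability, for each fixed polynomial $\Pi$. Since the $t_i$ are orthonormal, the Gram matrices of the vectors $Xt_i$ and of the vectors $(\Gamma_0-\lambda_i)Xt_i$ have diagonal limits. Thus $X^\top X\to I$, and because $\gamma$ is increasing,
$$\|\Gamma_0X-XC_\theta\|\le\gamma(r(C_+))+2\theta+o_P(1). \tag{13}$$

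Let $\mathcal E$ be spanned by the images of $F$ under all words in $\Gamma_0,\Gamma_0^\top$ up to a fixed length, large enough that $\operatorname{ran}X\subset\mathcal E$. Let $\mathcal E_+=\mathcal E+\Gamma_0\mathcal E+\Gamma_0^\top\mathcal E$. These spaces have bounded dimension. They are found by successively revealing $\Gamma_0$ and $\Gamma_0^\top$ on vectors of $\mathcal E$. As in Lemma 7, the compression of $\Gamma$ to $\mathcal E^\perp$ remains Gaussian.

Delete the two blocks between $\mathcal E$ and the span of $[U,V]$. They are independent of $\Gamma_0$ and have norm $O_P(\sqrt{p/m})$. Apply Lemma 8 in $\mathcal E^\perp$, with $V$ extended by a basis of $\mathcal E_+\ominus\mathcal E$, and subtract the cut. The resulting separating subspace $\mathcal I_0$ is orthogonal to $\mathcal E_+$. Its image therefore has no component in $\mathcal E$, and $\mathcal I_0$ is invariant in the whole space.

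Finally subtract $(\Gamma_0X-XC_\theta)X^+$. This leaves the action on $\mathcal I_0$ unchanged and gives $WX=XC_\theta$. Take $\mathcal I=\mathcal I_0\oplus\operatorname{ran}X$ and $\pi(u+Xy)=y$. Then $\pi U=0$ and $V^\top=0$ on $\mathcal I$, and (13) gives the norm bound. ∎

### Proof of Lemma 15

For $s\le j$, the matrix $\widetilde U_j^\top\Gamma^sU$ is the identity if $s=j$ and zero otherwise. The same holds for $\widetilde V_i$. Hence $\Psi_{ij}^Z$ leaves $K_j$ and $K_i'$ unchanged, and it adds $Z$ to
$$h_{i+j}=((\Gamma^\top)^iV)^\top\,\Gamma\,(\Gamma^jU).$$
It follows that $t\mapsto\Psi_{ij}^{tZ}$ is the flow of the vector field $\widetilde V_iZ\widetilde U_j^\top$.

We show that this field has zero divergence. By linearity it suffices to treat $vu^\top$, where $u$ is a column of $\widetilde U_j$ and $v$ is a column of $\widetilde V_i$. Write $\partial_Y$ for the derivative in the matrix direction $Y$. The part of the divergence that comes from differentiating $u$ is the trace of the linear map
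$$x\mapsto\partial_{vx^\top}u.$$
Let $b_1,b_2,\dots$ be the columns of $K_{j-1}$, and let $b_l^*$ be the dual basis of their span. The map vanishes on the orthogonal complement of that span, since such perturbations do not change $K_j$. Because $b_l^\top u=0$ identically, its trace is
$$\sum_lb_l^\top\,\partial_{vb_l^{*\top}}u=-\sum_l\big(\partial_{vb_l^{*\top}}b_l\big)^\top u.$$
Each $b_l$ has the form $\Gamma^se$ for a column $e$ of $U$. The perturbation $vb_l^{*\top}$ kills $e,\Gamma e,\dots,\Gamma^{s-1}e$, so it does not change $b_l$. The trace is therefore zero. The part that comes from differentiating $v$ vanishes by transposition. By Liouville's theorem, $\Psi_{ij}^Z$ has Jacobian determinant $1$.

For fixed $Z$, the map $\Upsilon_Z=\Psi_{ij}^Z\circ\Psi_{i'j'}^{-Z}$ is thus injective, has Jacobian determinant $1$, and preserves $h_k$. In (7) the value of $Z$ can be read from the image, so (7) is injective. Its derivative is
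$$\big(I+a\,(\partial_Z\Upsilon_Z)\,dh_k\big)\,d\Upsilon_Z,$$
with $dh_k$ evaluated at the image. Differentiating $h_k\circ\Upsilon_Z=h_k$ in $Z$ gives $dh_k\,\partial_Z\Upsilon_Z=0$. So the first factor is the identity plus a map of square zero, and its determinant is $1$. ∎
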